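# Global Optimality of Local Search for the Kernel Projected Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel projected Wasserstein (KPW) distance is computed by local search on a non-concave, entropically regularized objective. We determine when this search can be trapped. For every projected dimension $d$ and regularization level $\eta$, we find the exact value of the distance above which all local maxima are global. If squared feature distances are at most $B$ and $\eta=4B/d^2$, every local maximum solves the unregularized problem to within $2B/d$, whatever the sample size and data dimension. No choice of $\eta$ improves this order. For relative error, we introduce a regularizer whose local maxima are all $(1-\epsilon)$-optimal once $d\ge20\epsilon^{-2}\log n$, and we prove that every surrogate of bounded distortion needs logarithmic dimension. Finally, with $d$ of order $\log n$, any local maximum gives a two-sample test that is minimax rate-optimal for the KPW distance of unrestricted projected dimension.

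## I. INTRODUCTION

A two-sample test decides whether two collections of observations share a distribution. In high dimension, a common strategy is to learn a projection that separates the samples and then compare the projected data. Wang, Gao and Xie [1] learn a nonlinear projector from the unit ball of an $\mathbb R^d$-valued reproducing kernel Hilbert space (RKHS). They call the largest projected transport cost the kernel projected Wasserstein (KPW) distance.

The statistical theory of this distance concerns a global maximizer. The algorithm of [1], however, adds an entropy term of weight $\eta$ and finds only a stationary point. The authors of [1] note this gap, and they ask how $d$ and $\eta$ should be chosen. Later work [2] reports that the output is highly sensitive to initialization and that no guarantee on its quality is available.

In this paper we characterize the local maxima, and the characterization tells us how to choose $d$ and $\eta$. Let $B$ bound the squared feature distance between the two samples. Our contributions are the following.

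- We give an explicit threshold $w^*(d,\eta)$ such that all local maxima are global whenever the KPW distance exceeds it. The threshold is exact for every $d$ and $\eta$, and it has a phase transition at $\eta=2B/d^2$.
- We determine the worst-case error of local search up to absolute constants. Its smallest order is $B/d$, attained at $\eta=4B/d^2$. A local algorithm reaches this order from any initialization, in a number of iterations that depends only on $d$.
- We introduce a scale-free regularizer that controls relative error. It distorts the objective by a factor $n^{(4+o(1))/d}$ as $d$ grows, and the constant $4$ is optimal among all continuous surrogates.
- We prove that the test built from any local maximum attains the minimax separation rate for the KPW distance of unrestricted projected dimension.

**Related Work.** Local algorithms for projected Wasserstein distances come with stationarity guarantees [1], [4], [5], as does the recent ascent method of [6]. Global guarantees have been obtained by passing to a convex relaxation: the subspace robust distance of Paty and Cuturi [3], or the semidefinite program of [2]. We use the eigenvalue upper bound of [3]. To our knowledge, no earlier result bounds the quality of all local maxima for arbitrary samples.

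The closest results concern low-rank factorizations of semidefinite programs. Rank-deficient second-order points are globally optimal [7], [8], and this is one step in our proof. For generic problems, a rank of order the square root of the number of constraints is sufficient [9] and can be necessary [10]. Mei et al. [11] prove an error of order $1/d$ for rank-$d$ local maxima of the Max-Cut relaxation, which is the model for our Theorem 2. Their objective is linear in the factorized matrix. Ours is a minimum over couplings, and the analogous statement fails unless the regularization is strong enough. The logarithmic dimension in Theorem 4 is familiar from Gaussian rounding [12], which produces one good low-rank point. Theorem 4 concerns every local maximum.

Entropic bias has been bounded by block approximation and quantization [13]–[15]. Our Lemma 1 adapts that approach, including the variable $x+y$ from Minty's trick, to obtain a bound free of dimension. Section IV combines the max-sliced bound of [2], [16] with Fourier smoothing in the spirit of [17]. Logarithmic empirical rates for the subspace robust distance appear in [18], and our testing lower bound uses the standard random-support argument, as in [19].

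Section II fixes notation. Section III studies the optimization problem, Section IV studies the test, and Section V concludes. All proofs are in the appendices.

## II. PROBLEM SETUP

Let $k$ be a continuous positive semi-definite kernel on $\mathbb R^D$, with RKHS $\mathcal H$ and feature map $\phi(x)=k(\cdot,x)$. We use the matrix-valued kernel $k\cdot I_d$. Its RKHS consists of the maps $f=A\phi$ with $A:\mathcal H\to\mathbb R^d$ bounded and linear. The norm of $f$ is the Frobenius norm $\|A\|$.

As in [1], $W(\mu,\nu)=\min_\pi\int|x-y|^2\,d\pi$ is the quadratic transport cost, so $\sqrt W$ is a metric. The letters $C$ and $\gamma$ denote positive absolute constants that may change between occurrences.

**Definition 1 (KPW Distance).** For distributions $\mu$ and $\nu$, let
$$
\mathcal{KP}W_d(\mu,\nu)=\sup_{f\in\mathcal H^d,\ \|f\|\le1}W(f\#\mu,f\#\nu),
\qquad
\mathcal{KP}W_\infty=\sup_{d}\mathcal{KP}W_d .
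$$

Fix samples $x_1,\dots,x_n$ and $y_1,\dots,y_m$, and put $z_{ij}=\phi(x_i)-\phi(y_j)$. When the arguments of $\mathcal{KP}W$ are omitted, they are the two empirical distributions.

**Assumption 1.** $\|z_{ij}\|^2\le B$ for all $i,j$.

Let $E$ be the span of the sample features, and let $\mathbb S$ be the sphere of linear maps $A:E\to\mathbb R^d$ with $\|A\|=1$. Let $\Gamma$ be the set of couplings of the uniform distributions on $[n]$ and $[m]$, and let $\pi^0$ be the product coupling. With $c_{ij}(A)=|Az_{ij}|^2$, define
$$
\Phi(A)=\min_{\pi\in\Gamma}\sum_{i,j}\pi_{ij}c_{ij}(A),
\qquad
F_\eta(A)=\min_{\pi\in\Gamma}\Big\{\sum_{i,j}\pi_{ij}c_{ij}(A)+\eta\,\mathrm{KL}(\pi\,\|\,\pi^0)\Big\}.
$$
Orthogonal projection onto $E$ gives $\mathcal{KP}W_d=\max_{\mathbb S}\Phi$. Up to an additive constant, $F_\eta$ is the objective maximized in [1].

**Definition 2 (Second-order Point).** A point $A\in\mathbb S$ is a second-order point of $F:\mathbb S\to\mathbb R$ if
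$$
F(A')\le F(A)+o(\|A'-A\|^2)\qquad\text{as }A'\to A\text{ in }\mathbb S.
$$

Every local maximum is a second-order point. For smooth $F$, the definition says that the Riemannian gradient vanishes and the Hessian is negative semi-definite.

**Remark 1.** Our guarantees compare local solutions with $\mathcal{KP}W_\infty$. This benchmark dominates the global optimum in every dimension, for every separable kernel $k\cdot P$ with $0\preceq P\preceq I$.

## III. COMPUTING KPW DISTANCE BY LOCAL SEARCH

### A. Entropic Regularization

For $\eta>0$, let $w^*=w^*(d,\eta)$ be the solution in $(0,B)$ of
$$
\frac1{B-w}-\frac1{dw}=\frac2{\eta d^2}. \tag{1}
$$
The left side increases from $-\infty$ to $\infty$, so the solution is unique.

**Theorem 1 (Exact Threshold for Spurious Maxima).** *Let $d\ge1$ and $\eta>0$.*

1. *Under Assumption 1, if $\mathcal{KP}W_\infty>w^*$, then every second-order point of $F_\eta$ is a global maximizer of $F_\eta$.*
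2. *For every $w\in(0,w^*)$, there are samples satisfying Assumption 1 for the linear kernel such that $\mathcal{KP}W_d=\mathcal{KP}W_\infty=w$ and $F_\eta$ has a local maximum that is not global.*

**Remark 2 (Phase Transition).** If $d\to\infty$ with $\eta=2\tau B/d^2$, then $w^*/B\to\max\{1-\tau,0\}$. For $\tau<1$, local search can therefore miss a signal of constant size, however large $d$ is. For $\tau>1$, spurious maxima occur only for signals of order $B/d$. Without regularization, the same example has arbitrarily poor local maxima even when $n=m=2d$.

Regularization also biases the objective. The usual bounds on this bias grow with $\log n$ or with $d$. The RKHS norm constraint removes both dependences.

**Lemma 1 (Dimension-free Entropic Bias).** *Under Assumption 1, every $A\in\mathbb S$ satisfies*
$$
\Phi(A)\le F_\eta(A)\le\Phi(A)+\sqrt{B\eta}.
$$

Let $\mathcal E(d,\eta)$ be the supremum of $\mathcal{KP}W_d-\Phi(A)$ over all kernels and samples satisfying Assumption 1, and over all second-order points $A$ of $F_\eta$.

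**Theorem 2 (Optimal Regularization).** *Put $e(d,\eta)=\min\{B,\max\{w^*,\sqrt{B\eta}\}\}$. For all $d\ge1$ and $\eta>0$,*
$$
\gamma\, e(d,\eta)\le\mathcal E(d,\eta)\le e(d,\eta),
\qquad
\mathcal E(d,\eta)\ge\gamma B/d .
$$
*If $\eta=4B/d^2$, then every second-order point $A$ of $F_\eta$ satisfies*
$$
\Phi(A)\ \ge\ \mathcal{KP}W_\infty-\frac{2B}{d}. \tag{2}
$$

The proof identifies a rank-one ascent direction at every poor stationary point. To describe it, let $\pi$ be the optimal coupling in $F_\eta(A)$, and write $\mathbb E_\pi$ for the average over $z=z_{ij}$ under $\pi$. Define
$$
V=\mathbb E_\pi[zz^{\mathrm T}],\qquad
\lambda=\mathbb E_\pi|Az|^2,\qquad
\Lambda=\lambda_{\max}(V),\qquad
G=AV-\lambda A. \tag{3}
$$
Let $v$ be a unit top eigenvector of $V$, and put $T=\mathbb E_\pi[\langle v,z\rangle^2zz^{\mathrm T}]$. Since $\pi$ is a feasible coupling for every projector,
$$
\mathcal{KP}W_\infty\le\Lambda. \tag{4}
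$$

**Algorithm 1: Riemannian ascent with rank-one escape**

*Input:* any $A\in\mathbb S$, the level $\eta=4B/d^2$, and constants $\gamma_1,\gamma_2>0$.

1. Compute $\pi$ and the quantities in (3). If $\Lambda-\lambda\le4B/d$, return $A$.
2. If $\|G\|\ge\gamma_1B/d^4$, set $H=G/\|G\|$ and $t=\gamma_2/d^6$.
3. Otherwise, let $u$ be a unit bottom eigenvector of $ATA^{\mathrm T}$. Let $H$ be the normalized projection of $\pm uv^{\mathrm T}$ onto the tangent space at $A$, with the sign chosen so that $\langle G,H\rangle\ge0$. Set $t=\gamma_2/d^5$.
4. Replace $A$ by $A\cos t+H\sin t$ and go to Step 1.

**Theorem 3 (Global Convergence).** *Suppose Assumption 1 holds. For suitable absolute constants $\gamma_1,\gamma_2$, Algorithm 1 stops within $Cd^{11}$ iterations from any initialization. Its output satisfies $\Phi(A)\ge\mathcal{KP}W_\infty-6B/d$.*

**Remark 3 (Complexity).** Each iteration needs one entropic transport problem and two eigenvector computations, which we treat as exact. They use only the Gram matrix. The iteration count does not involve $n$, $m$ or $D$. We have not optimized its exponent.

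### B. Scale-free Regularization

The bound (2) says nothing when the distance is much smaller than $B/d$. To obtain relative error, we regularize each pair in proportion to its own cost. In this subsection $m=n$, and $\mathcal B_n$ is the set of doubly stochastic matrices. For $\theta>0$, define
$$
\Psi_\theta(A)=\frac1n\min_{P\in\mathcal B_n}\sum_{i,j}c_{ij}(A)\,P_{ij}^{1+\theta}.
$$
The inner problem is still convex.

**Theorem 4 (Relative Error of Local Maxima).** *We have $n^{-2\theta}\Phi\le\Psi_\theta\le\Phi$. If $\beta=1-(2+2/\theta)/d$ is positive, then every second-order point $A$ of $\Psi_\theta$ satisfies*
$$
\Phi(A)\ge\beta\,n^{-2\theta}\,\mathcal{KP}W_\infty .
$$
*In particular, let $n\ge3$, $\epsilon\in(0,1)$, $\theta=\epsilon/(4\log n)$ and $d\ge20\epsilon^{-2}\log n$. Then $\Phi(A)\ge(1-\epsilon)\mathcal{KP}W_\infty$.*

For $d\ge3$, any distortion above $n^{4/(d-2)}$ thus suffices to eliminate arbitrarily poor local maxima. The next result shows that nearly this much is necessary for every continuous surrogate, even one designed after seeing the data.

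**Theorem 5 (Lower Bound for All Surrogates).** *Let $k(x,y)=e^{-|x-y|^2/2}$, $d\ge2$, $\delta>0$ and $1\le\kappa\le\gamma n^{4/(d+4)}$. There are two samples of size $n$ in $\mathbb R^{d+1}$, with $\mathcal{KP}W_d>0$, for which the following holds. Every continuous $\Psi:\mathbb S\to\mathbb R$ with $\Phi/\kappa\le\Psi\le\Phi$ has a local maximum $A$ such that*
$$
\Phi(A)\le\delta\,\mathcal{KP}W_d .
$$

Hence $\log n$ is exactly the order of projected dimension at which a surrogate of bounded distortion can be free of arbitrarily poor local maxima.

## IV. PERFORMANCE GUARANTEES

We now assume $k(x,x)\le1$, so that Assumption 1 holds with $B=4$. We observe $2n$ independent points from each of $\mu$ and $\nu$, where $n\ge3$.

Following [1], we learn a projector $\hat f$ from half of each sample. The statistic $S$ is the cost $W$ between the remaining halves after projection by $\hat f$. Let $S_1,\dots,S_{N_p}$ be its values under independent random permutations of the held-out points, where $N_p\ge1/\alpha$. We reject $\mu=\nu$ if
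$$
\frac{1+\#\{t:S_t\ge S\}}{1+N_p}\le\alpha .
$$

To pass from the training sample to the population, we use the following bound. Here $W_1$ is the transport distance with cost $|x-y|$.

**Lemma 2.** *Let $M(\mu,\nu)=\sup\{W_1(h\#\mu,h\#\nu):h\in\mathcal H,\ \|h\|\le1\}$. There is an absolute constant $C_1$ such that, for all $\mu,\nu$ and $d$,*
$$
\mathcal{KP}W_\infty(\mu,\nu)-\frac4d\ \le\ \mathcal{KP}W_d(\mu,\nu)\ \le\ \frac5d+C_1^d\,M(\mu,\nu).
$$

**Theorem 6 (Minimax Optimality of Local Search).** *There is an absolute constant $\gamma_0>0$ such that the following holds with $d=\lceil\gamma_0\log n\rceil$ and $\eta=16/d^2$.*

1. *Let $\hat f$ be any second-order point of $F_\eta$ on the training data, or any output of Algorithm 1, chosen without the held-out data. The test has level $\alpha$. Its type-II risk is at most $CN_pn^{-1/4}$ whenever $\mathcal{KP}W_\infty(\mu,\nu)\ge C/\log n$.*
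2. *Take the Gaussian kernel of Theorem 5 and $D\ge8\log(2n^3)$. Every level-$\alpha$ test has type-II risk at least $1-\alpha-2/n$ against some pair with $\mathcal{KP}W_\infty(\mu,\nu)\ge\gamma/\log n$.*

The rate is logarithmic because the alternative places no limit on the projected dimension. Part 2 shows that unlimited computation cannot improve it. We do not claim optimality against the smaller classes defined by $\mathcal{KP}W_d$ with $d$ fixed.

## V. CONCLUSION

We found the exact boundary beyond which the entropic KPW problem has no spurious local maxima. It leads to a rule for the hyper-parameters: for additive accuracy $\epsilon B$, take $d=\lceil2/\epsilon\rceil$ and $\eta=4B/d^2$. For constant relative accuracy, logarithmic dimension is both necessary and sufficient.

Several questions remain. First, our bounds are worst-case, and they are necessarily weak for very small $d$. It would be useful to identify data models on which local search succeeds there. Second, Theorems 4 and 5 leave the exponent for fixed $d$ between $4/(d+4)$ and $4/(d-2)$. Third, we have not analyzed local maxima for matrix-valued kernels other than $k\cdot I_d$.

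## APPENDIX A: PRELIMINARY TECHNICAL RESULTS

We use the following known facts.

**(P1) Nuclear norm.** If $\|A\|\le1$ and $\Sigma\succeq0$, then
$$
\operatorname{tr}\big[(A\Sigma A^{\mathrm T})^{1/2}\big]=\|A\Sigma^{1/2}\|_*\le\sqrt{\operatorname{tr}\Sigma}.
$$
If $A$ has $d$ rows, it follows that $\lambda_{\min}(A\Sigma A^{\mathrm T})\le\operatorname{tr}\Sigma/d^2$.

**(P2) Gibbs inequality.** For distributions $\pi,\pi'$ on a finite set and any function $\Delta$,
$$
\mathbb E_{\pi'}\Delta+\eta\,\mathrm{KL}(\pi'\|\pi)\ge-\eta\log\mathbb E_\pi e^{-\Delta/\eta},
$$
with equality when $\pi'\propto e^{-\Delta/\eta}\pi$.

**(P3) Gaussian channel [20].** Suppose $U$ has covariance eigenvalues $\sigma_l^2$, and $Z=U+\sqrt s\,g$ for an independent standard Gaussian vector $g$. Then
$$
I(U;Z)\le\frac12\sum_l\log\Big(1+\frac{\sigma_l^2}s\Big),
\qquad
\mathbb E\big|U-\mathbb E[U\mid Z]\big|^2\le\sum_l\frac{s\sigma_l^2}{s+\sigma_l^2}.
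$$
The second bound is the error of the best affine estimator.

**(P4) Max-sliced convergence [2], [16].** If $k(x,x)\le1$ and $\hat\mu_n$ is the empirical distribution of $n$ independent draws from $\mu$, then $\mathbb E\,M(\hat\mu_n,\mu)\le C/\sqrt n$. The same bound holds for sampling without replacement from a finite population with distribution $\mu$. This follows from the vector-valued form of Hoeffding's comparison [21, Theorem 4], because $M(\cdot,\mu)$ is convex.

We also need a quantitative form of the superharmonicity of inverse powers.

**Lemma 3.** *Let $q>0$ and $a=d-2q-2>0$, and let $g$ be standard Gaussian in $\mathbb R^d$. For $x\in\mathbb R^d$ and $t>0$,*
$$
\mathbb E|x+\sqrt t\,g|^{-2q}\le(|x|^2+at)^{-q}.
$$

*Proof.* Put $\rho=|x|^2+at$ and $U(t,x)=\rho^{-q}$. Then
$$
\tfrac12\Delta_xU=-qd\rho^{-q-1}+2q(q+1)|x|^2\rho^{-q-2}\le-qa\rho^{-q-1}=\partial_tU .
$$
Fix $t_0>0$. At times at least $t_0$, the function $U$ and these derivatives are bounded. Hence $s\mapsto\mathbb E\,U(t_0+t-s,x+\sqrt s\,g)$ is nonincreasing on $[0,t]$. This gives $\mathbb E\,U(t_0,x+\sqrt t\,g)\le U(t_0+t,x)$. Let $t_0\downarrow0$ and apply monotone convergence. ∎

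## APPENDIX B: TECHNICAL PROOFS IN SECTION III

### A. A Lower Model for the Entropic Objective

Fix $A\in\mathbb S$ and use the notation (3). The optimal coupling has the form
$$
\pi_{ij}=\pi^0_{ij}\exp\{(a_i+b_j-c_{ij}(A))/\eta\}
$$
for some potentials $a_i,b_j$. Therefore every $\pi'\in\Gamma$ satisfies
$$
\mathbb E_{\pi'}c(A)+\eta\,\mathrm{KL}(\pi'\|\pi^0)=F_\eta(A)+\eta\,\mathrm{KL}(\pi'\|\pi).
$$

Let $H$ be a unit tangent vector at $A$, and put $A_t=A\cos t+H\sin t$. The cost changes by
$$
\Delta_t=\sin(2t)\langle Az,Hz\rangle+\sin^2t\,\big(|Hz|^2-|Az|^2\big).
$$
Adding $\mathbb E_{\pi'}\Delta_t$ to the previous identity and applying (P2), we obtain
$$
F_\eta(A_t)-F_\eta(A)\ \ge\ g_H(t):=-\eta\log\mathbb E_\pi e^{-\Delta_t/\eta}. \tag{5}
$$

Let a subscript $t$ denote moments under the distribution proportional to $e^{-\Delta_t/\eta}\pi$. Differentiation gives
$$
g_H'=\mathbb E_t\Delta_t',\qquad
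g_H''=\mathbb E_t\Delta_t''-\frac{\operatorname{Var}_t\Delta_t'}\eta,\qquad
g_H'''=\mathbb E_t\Delta_t'''-\frac{3\operatorname{Cov}_t(\Delta_t',\Delta_t'')}\eta+\frac{\mathbb E_t(\Delta_t'-\mathbb E_t\Delta_t')^3}{\eta^2}. \tag{6}
$$
In particular, $g_H(0)=0$, $g_H'(0)=2\langle G,H\rangle$ and $g_H''(0)\ge2Q(H)$, where
$$
Q(H)=\mathbb E_\pi|Hz|^2-\lambda\|H\|^2-\frac2\eta\,\mathbb E_\pi\langle Az,Hz\rangle^2 .
$$
For every unit vector $u\in\mathbb R^d$,
$$
Q(uv^{\mathrm T})=\Lambda-\lambda-\frac2\eta\,u^{\mathrm T}ATA^{\mathrm T}u. \tag{7}
$$

### B. Proof of Theorem 1

*Part 1.* We show that every second-order point satisfies
$$
\lambda=\Lambda\qquad\text{or}\qquad\Lambda\le w^*. \tag{8}
$$
By (5), $g_H(t)\le o(t^2)$ for every unit tangent vector $H$. Hence $\langle G,H\rangle=0$ and $Q(H)\le0$. Since $G$ is itself tangent, $G=0$, that is, $AV=\lambda A$.

Suppose that $\lambda<\Lambda$. Applying $AV=\lambda A$ to $v$ gives $Av=0$, so every matrix $uv^{\mathrm T}$ is tangent. By (7),
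$$
ATA^{\mathrm T}\succeq\tfrac\eta2(\Lambda-\lambda)I_d\succ0 .
$$
This has two consequences.

First, $A$ has rank $d$, so $\lambda$ is an eigenvalue of $V$ with multiplicity at least $d$. Since $\operatorname{tr}V\le B$,
$$
\lambda\le(B-\Lambda)/d .
$$

Second, let $\Pi=I-vv^{\mathrm T}$. Then $A=A\Pi$, and Jensen's inequality gives
$$
\operatorname{tr}(\Pi T\Pi)=\mathbb E_\pi\big[\langle v,z\rangle^2(\|z\|^2-\langle v,z\rangle^2)\big]\le B\Lambda-\Lambda^2 .
$$
By (P1),
$$
0<\Lambda-\lambda\le\frac{2\Lambda(B-\Lambda)}{\eta d^2}.
$$

In particular, $0<\Lambda<B$. Add the two bounds and divide by $\Lambda(B-\Lambda)$ to get
$$
\frac1{B-\Lambda}\le\frac1{d\Lambda}+\frac2{\eta d^2}.
$$
Thus $\Lambda\le w^*$, which proves (8).

If $\mathcal{KP}W_\infty>w^*$, then (4) and (8) force $\lambda=\Lambda$. For any $A'\in\mathbb S$, using the coupling $\pi$ gives
$$
F_\eta(A')\le\Lambda+\eta\,\mathrm{KL}(\pi\|\pi^0)=F_\eta(A).
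$$

*Part 2.* Fix $w<w^*$. By (1), we can choose $r^2$ slightly below $\min\{B-w,dw\}$ so that
$$
\frac1{r^2}<\frac1{dw}+\frac2{\eta d^2}. \tag{9}
$$
In $\mathbb R^{d+1}$, take $\pm re_1,\dots,\pm re_d$ as the first sample and $\pm\sqrt w\,e_{d+1}$ as the second. Assumption 1 holds because $r^2+w\le B$. Write $A=(A_0,b)$, where $b$ is the last column.

Put $h(x)=2\sqrt w\langle A_0x,b\rangle/\eta$. If only the first marginal is constrained, (P2) shows that the optimal plan sends $x$ to $\pm\sqrt w\,e_{d+1}$ with probability $e^{\pm h(x)}/(2\cosh h(x))$. Since $h$ is odd, this plan also has the correct second marginal. Therefore
$$
F_\eta(A)=\frac{r^2}d+\Big(w-\frac{r^2}d\Big)|b|^2-\eta\,\mathbb E_x\log\cosh h(x).
$$

As $A\to A^\circ=(I_d/\sqrt d,0)$,
$$
\eta\,\mathbb E_x\log\cosh h(x)=(1+o(1))\frac{2wr^2}{\eta d}|A_0^{\mathrm T}b|^2=(1+o(1))\frac{2wr^2}{\eta d^2}|b|^2 .
$$
By (9), $2wr^2/(\eta d^2)>w-r^2/d$. Hence $A^\circ$ is a local maximum, and $F_\eta(A^\circ)=\Phi(A^\circ)=r^2/d<w$.

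The product coupling shows that $\mathcal{KP}W_\infty\le w$. When $A_0=0$, we have $F_\eta(A)=\Phi(A)=w$. This proves Part 2. ∎

For the same samples, $\Phi$ is given by the formula for $F_\eta$ with $\eta\log\cosh h(x)$ replaced by $2\sqrt w\,|\langle A_0x,b\rangle|$. So $A^\circ$ is a local maximum of $\Phi$ for all $r,w>0$, and its value $r^2/d$ can be an arbitrarily small fraction of $w$. Repeating each point of the second sample $d$ times proves the last claim of Remark 2.

### C. Proof of Lemma 1

The lower bound is immediate. For the upper bound, draw indices $(\mathsf i,\mathsf j)$ from an optimal coupling for $\Phi(A)$. Put
$$
X=A\phi(x_{\mathsf i}),\qquad Y=A\phi(y_{\mathsf j}),\qquad Z=X+Y+\sqrt{2\eta}\,g,
$$
where $g$ is an independent standard Gaussian vector. Given $Z$, draw $\mathsf i'$ and $\mathsf j'$ independently from the conditional laws of $\mathsf i$ and $\mathsf j$. Their joint law $\pi'$ belongs to $\Gamma$.

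Let $\Sigma$ be the covariance of $\phi(x_{\mathsf i})+\phi(y_{\mathsf j})$. Its trace is at most twice the sum of the two total variances. That sum is at most $\mathbb E_{\pi^0}\|z\|^2\le B$. By (P1), the eigenvalues $\sigma_l^2$ of $A\Sigma A^{\mathrm T}$ satisfy $\sum_l\sigma_l\le\sqrt{2B}$.

Write $\tilde X=X-\mathbb E[X\mid Z]$ and $\tilde Y=Y-\mathbb E[Y\mid Z]$. The marginals are unchanged, so the transport cost of $\pi'$ exceeds $\Phi(A)$ by exactly $2\mathbb E\langle\tilde X,\tilde Y\rangle$. By (P3) and the inequality $s\sigma^2/(s+\sigma^2)\le\sqrt s\,\sigma/2$,
$$
2\mathbb E\langle\tilde X,\tilde Y\rangle\le\tfrac12\mathbb E|\tilde X+\tilde Y|^2\le\frac{\sqrt{2\eta}}4\sum_l\sigma_l .
$$
By data processing, (P3) and the inequality $\log(1+x^2)\le x$ for $x\ge0$,
$$
\eta\,\mathrm{KL}(\pi'\|\pi^0)=\eta I(\mathsf i';\mathsf j')\le\eta I(\mathsf i;Z)\le\eta I(X+Y;Z)\le\frac{\sqrt{2\eta}}4\sum_l\sigma_l .
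$$
The two terms add up to at most $\sqrt{B\eta}$. ∎

### D. Proof of Theorem 2

*Upper bound.* Since $\lambda\le F_\eta(A)$, Lemma 1 and (4) give, for every $A\in\mathbb S$,
$$
\mathcal{KP}W_\infty-\Phi(A)\le\Lambda-\lambda+\sqrt{B\eta}. \tag{10}
$$
The left side is also at most $\Lambda$, and $\Lambda\le B$. By (8), it is therefore at most $e(d,\eta)$ at every second-order point.

Now take $\eta=4B/d^2$, so that $\sqrt{B\eta}=2B/d$. Equation (1) gives
$$
\frac1{dw^*}=\frac1{B-w^*}-\frac1{2B}>\frac1{2B}.
$$
Thus $w^*<2B/d$, and (2) follows.

*Lower bound for small $\eta$.* Letting $w\uparrow w^*$ in the example from Theorem 1 shows that, for all $\eta$,
$$
\mathcal E(d,\eta)\ge w^*-(B-w^*)/d. \tag{11}
$$
If $\eta\le4B/(5d^2)$, then (1) gives $B-w^*\le2B/5$. Hence $\mathcal E\ge B/5$, which proves both lower bounds in this range.

*Lower bound for large $\eta$.* Suppose $\eta>4B/(5d^2)$. Rescale the costs and $\eta$ together so that $B=5$. Then $\ell=\lceil2/\sqrt\eta\,\rceil$ satisfies $\ell\le d$ and $\eta\ell^2\ge4$.

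Use the linear kernel on $\mathbb R^{\ell+1}$. Take $\{\pm\ell^{-1/2}\}^\ell\times\{0\}$ as the first sample, and its translate by $\ell^{-1/2}e_{\ell+1}$ as the second. Assumption 1 holds. For $A=(A_0,b)$, the projected samples are translates of each other, so $\Phi(A)=|b|^2/\ell$ and $\mathcal{KP}W_d=1/\ell$. The product coupling gives
$$
F_\eta(A)\le(2-|b|^2)/\ell .
$$

Next let $b=0$, and let $A_0$ be $I_\ell/\sqrt\ell$ padded with zero rows. By (P2), the objective at this point is at least
$$
\frac2\ell-\eta\ell\log\cosh\frac2{\eta\ell^2}\ \ge\ \frac2\ell-\frac2{\eta\ell^3}\ \ge\ \frac3{2\ell}.
$$
Every global maximizer of $F_\eta$ therefore has $|b|^2\le1/2$. Thus
$$
\mathcal E\ge\frac1{2\ell}\ge\gamma\min\{B,\sqrt{B\eta}\}.
$$
In this range of $\eta$, the right side is at least a constant times $B/d$. Then (11) gives $w^*\le\mathcal E+B/d\le C\mathcal E$, which completes the proof. ∎

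### E. Proof of Theorem 3

Rescale so that $B=1$. The guarantee at termination follows from (10). Since $0\le F_\eta\le1$, it suffices to show that each update increases $F_\eta$ by at least $\gamma d^{-11}$.

The first three derivatives of $\Delta_t$ are bounded by an absolute constant. By (6), $|g_H''|\le Cd^2$ and $|g_H'''|\le Cd^4$. The quadratic form $Q$ has norm at most $Cd^2$.

*Gradient step.* By (5), Step 2 gains at least
$$
2t\|G\|-Cd^2t^2\ge\gamma_1\gamma_2d^{-10},
$$
provided that $\gamma_2\le\gamma_1/C$.

*Escape step.* In Step 3 we have $\Lambda-\lambda>4/d$ and $\|G\|<\gamma_1/d^4$. We claim that $Q(uv^{\mathrm T})\ge1/d$ when $\gamma_1\le1$. Note that $\operatorname{tr}T\le\Lambda\le1$.

If $\lambda\le2/d$, then (7) and (P1) give
$$
Q(uv^{\mathrm T})\ge\frac\Lambda2-\lambda=\frac{\Lambda-\lambda}2-\frac\lambda2\ge\frac1d .
$$

If $\lambda>2/d$, then fewer than $d$ eigenvalues of $V$ exceed $\lambda/2$. So there is a unit vector $u'\in\mathbb R^d$ such that $A^{\mathrm T}u'$ is orthogonal to the corresponding eigenvectors. For this vector,
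$$
\|G\|\ge\|(V-\lambda I)A^{\mathrm T}u'\|\ge\tfrac\lambda2\|A^{\mathrm T}u'\|\ge\|A^{\mathrm T}u'\|/d .
$$
Hence $\lambda_{\min}(ATA^{\mathrm T})\le\gamma_1^2/d^6$. Now (7) gives $Q(uv^{\mathrm T})\ge4/d-\gamma_1^2/(2d^4)\ge1/d$, which proves the claim.

Since $Gv=(\Lambda-\lambda)Av$, we have $|\langle A,uv^{\mathrm T}\rangle|\le\gamma_1/(4d^3)$. So $H$ lies within $C\gamma_1/d^3$ of $\pm uv^{\mathrm T}$, and $Q(H)\ge1/(2d)$ for small $\gamma_1$. The sign choice gives $g_H'(0)\ge0$. By (5), the gain is at least
$$
\frac{t^2}{2d}-Cd^4t^3\ge\frac{\gamma_2^2}{4d^{11}}
$$
for small $\gamma_2$. ∎

### F. Proof of Theorem 4

*Distortion.* Clearly $\Psi_\theta\le\Phi$. By the theorems of Birkhoff and Carathéodory, each $P\in\mathcal B_n$ is a convex combination $\sum_l\alpha_lP^{(l)}$ of at most $n^2$ permutation matrices. Since $x\mapsto x^{1+\theta}$ is superadditive and convex,
$$
P_{ij}^{1+\theta}\ge\sum_l\alpha_l^{1+\theta}P^{(l)}_{ij},
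\qquad
\sum_l\alpha_l^{1+\theta}\ge n^{-2\theta}.
$$
Hence $\Psi_\theta\ge n^{-2\theta}\Phi$.

*Duality.* Regard $\Psi_\theta$ as a function $\psi(c)$ of the cost matrix. As a minimum of linear functions, $\psi$ is homogeneous and superadditive. Put $q=1/\theta$. Dualizing the marginal constraints gives
$$
n\,\psi(c)=\sup_{a,b\in\mathbb R^n}\Big\{\sum_ia_i+\sum_jb_j-\frac{\theta}{(1+\theta)^{q+1}}\sum_{i,j}(a_i+b_j)_+^{q+1}c_{ij}^{-q}\Big\}, \tag{12}
$$
with the conventions $0^{-q}=\infty$ and $0\cdot\infty=0$. Strong duality holds because the problem is convex, its constraints are affine, and it has a strictly positive feasible point.

*Random perturbation.* Let $A^\star:E\to\mathbb R^{d'}$ be a unit-norm projector of any dimension, with cost matrix $c^\star$. Let $\Xi$ be a $d\times d'$ matrix with independent $\mathcal N(0,1/d)$ entries, and put $A_s=A+\sqrt s\,\Xi A^\star$.

The vector $A_sz_{ij}$ is Gaussian with mean $Az_{ij}$ and covariance $(sc^\star_{ij}/d)I_d$. Lemma 3 gives
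$$
\mathbb E\,c_{ij}(A_s)^{-q}\le\big(c_{ij}(A)+\beta sc^\star_{ij}\big)^{-q}.
$$
This also holds trivially when $c^\star_{ij}=0$. Fix $a,b$ in (12), take expectations, and then take the supremum over $a,b$. We obtain
$$
\mathbb E\,\Psi_\theta(A_s)\ge\psi\big(c(A)+\beta sc^\star\big)\ge\Psi_\theta(A)+\beta s\,\Psi_\theta(A^\star). \tag{13}
$$

Suppose that $A$ is a second-order point. By homogeneity,
$$
\Psi_\theta(A')-\|A'\|^2\Psi_\theta(A)\le o(\|A'-A\|^2)
$$
as $A'\to A$ in the ambient space. Since $\Psi_\theta$ grows at most quadratically, the left side is bounded above everywhere by a fixed multiple of $\|A'-A\|^2$. Dominated convergence and the identity $\mathbb E\|A_s\|^2=1+s$ now give
$$
\mathbb E\,\Psi_\theta(A_s)\le(1+s)\Psi_\theta(A)+o(s).
$$

Comparing with (13) yields $\Psi_\theta(A)\ge\beta\Psi_\theta(A^\star)$. The distortion bound, followed by a supremum over $A^\star$, proves the main inequality. For the stated choice of parameters, $\beta\ge1-\epsilon/2$ and $n^{-2\theta}=e^{-\epsilon/2}\ge1-\epsilon/2$. ∎

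### G. Proof of Theorem 5

We place a small cluster inside a spherical cage, and separate the two along one extra coordinate. A projector can move toward that coordinate only by passing the cluster through the cage, where transport becomes cheap.

*Construction.* Fix an integer $N\ge4$ and a height $L>0$, and put $R=\sqrt d$. Let
$$
\mathcal X=\{x\in N^{-1}\mathbb Z^d:R/2\le|x|\le2R\},
\qquad
\mathcal Y=N^{-2}\{0,1,\dots,N\}^d .
$$
Join $Re_1$ to each point of $\mathcal X$ by a path of length at most $5R$ within the shell $R/2\le|x|\le2R$. A great-circle arc followed by a radial segment will do. Join $0$ to each point of $-\mathcal Y$ by a segment. These segments lie in the ball of radius $R/4$.

Divide every path into $25dN^4$ equal steps, so that its squared step lengths sum to at most $N^{-4}$. Give the subdivision points of the outer paths last coordinate $L$, and those of the inner paths last coordinate $0$.

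Both samples contain all these points. The first has an extra copy of $(Re_1,L)$, and the second has an extra copy of the origin.

A volume comparison gives $|\mathcal X|\le(CN)^d$. Each sample therefore has at most $(C_0N)^{d+4}$ points, for an absolute constant $C_0$. Take $N=\lfloor n^{1/(d+4)}/C_0\rfloor$, and pad both samples to size $n$ with copies of the origin. If the constant $\gamma$ in the theorem is small enough, its hypothesis ensures that $N\ge4$ and $\kappa<N^4/51$.

*Linear projectors.* For $J=(J_0,b)\in\mathbb R^{d\times(d+1)}$ with $\|J\|\le1$, let $\Omega(J)$ be $n$ times the transport cost after projection by $J$. We use two bounds.

- Every matching contains a pair that joins an outer point to an inner point. So $\Omega(J)$ is at least the squared distance between the two projected sets.
- We can shift mass along any chain of sample points from $(Re_1,L)$ to the origin. So $\Omega(J)$ is at most the sum of the squared projected steps of the chain.

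The first bound gives
$$
\Omega\big((I_d/\sqrt d,0)\big)\ge\tfrac1{16},
\qquad
\Omega\big((0,e_1)\big)\ge L^2 .
$$

Let $\mathcal U_0$ be the relatively open set on which $J_0$ is invertible and $L|J_0^{-1}b|<R$. It contains $(I_d/\sqrt d,0)$. Every point of its closure satisfies $Lb=-J_0a$ for some $a$ with $|a|\le R$. The one-step chain then gives $\Omega\le4d$ on the closure.

On the boundary of $\mathcal U_0$, we can take $|a|=R$. This is automatic if $J_0$ is invertible, and otherwise we add a vector from the kernel of $J_0$.

Round the coordinates of $a$ independently and without bias to the adjacent multiples of $N^{-2}$. The rounded vector $\bar a$ satisfies $\mathbb E|J_0(\bar a-a)|^2\le N^{-4}/4$. Fix an outcome that meets this bound. It has the form $\bar a=x+y$ with $x=\lfloor Na\rfloor/N\in\mathcal X$ and $y\in\mathcal Y$. Moreover,
$$
J(x,L)-J(-y,0)=J_0(\bar a-a).
$$
Follow the outer path to $(x,L)$, jump to $(-y,0)$, and follow the inner path to the origin. This shows that $\Omega\le\frac94N^{-4}$ on the boundary.

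*Gaussian kernel.* Multiply all sample points by a small $\varepsilon>0$. The derivatives $\partial_l\phi(0)$ are orthonormal. So for $A\in\mathbb S$, the Jacobian $J_A$ of the corresponding RKHS function at $0$ satisfies $\|J_A\|\le1$. Taylor's formula for $\phi$ gives
$$
n\Phi(A)/\varepsilon^2=\Omega(J_A)+O(\varepsilon)
$$
uniformly on $\mathbb S$.

The differences of the sample points span $\mathbb R^{d+1}$, so each $\partial_l\phi(0)$ lies within $O(\varepsilon)$ of $E$. Hence each unit-norm matrix $J$ equals $J_A+O(\varepsilon)$ for some $A\in\mathbb S$.

Let $\mathcal U=\{A\in\mathbb S:J_A\in\mathcal U_0\}$. For small $\varepsilon$, the function $n\Phi/\varepsilon^2$ is

- at least $1/17$ at some point of $\mathcal U$;
- at most $3N^{-4}$ on $\partial\mathcal U$;
- at most $5d$ on $\overline{\mathcal U}$;
- at least $L^2/2$ at some point of $\mathbb S$.

Since $\kappa<N^4/51$, the maximum of $\Psi$ over the compact set $\overline{\mathcal U}$ is attained in the open set $\mathcal U$. It is therefore a local maximum on $\mathbb S$, and it satisfies $\Phi(A)\le(10d/L^2)\,\mathcal{KP}W_d$. Take $L^2\ge10d/\delta$. ∎

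## APPENDIX C: TECHNICAL PROOFS IN SECTION IV

### A. Proof of Lemma 2

Take a projector $A$ of any dimension with $\|A\|\le1$, and let $A_d$ retain its $d$ largest singular values. The remaining squared singular values are at most $1/d$. Hence $|Az|^2\le|A_dz|^2+4/d$ whenever $\|z\|\le2$. This proves the left inequality.

For the right inequality, let $f=A\phi$ take values in $\mathbb R^d$, with $\|A\|\le1$. Let $p$ and $p'$ be the densities of $f(X)+g/d$ and $f(Y)+g'/d$. Here $X\sim\mu$, $Y\sim\nu$, and $g,g'$ are standard Gaussian vectors independent of $X$ and $Y$, respectively.

Couple the two sums maximally. When they agree, $|f(X)-f(Y)|=|g-g'|/d$. Otherwise, $|f(X)-f(Y)|\le2$. Thus
$$
W(f\#\mu,f\#\nu)\le\frac4d+2\|p-p'\|_1 .
$$

Put $\Sigma=AA^{\mathrm T}+I_d/d$, and consider the ellipsoid $\{t:t^{\mathrm T}\Sigma^{-1}t\le16\}$. We have
$$
f(x)^{\mathrm T}\Sigma^{-1}f(x)\le1,
\qquad
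(g/d)^{\mathrm T}\Sigma^{-1}(g/d)\le|g|^2/d .
$$
So each density has mass at most $\mathbb P(|g|>3\sqrt d)\le e^{-2d}$ outside the ellipsoid. Since $\operatorname{tr}\Sigma\le2$, the volume of the ellipsoid is at most
$$
4^d(2\pi e/d)^{d/2}(2/d)^{d/2}\le(24/d)^d .
$$

The function $\langle\omega,f\rangle$ has RKHS norm at most $|\omega|$. So the characteristic functions of $f(X)$ and $f(Y)$ differ by at most $|\omega|M$, where $M=M(\mu,\nu)$. By Plancherel's theorem,
$$
\|p-p'\|_2^2\le(2\pi)^{-d}M^2\int|\omega|^2e^{-|\omega|^2/d^2}\,d\omega\le d^{d+3}M^2 .
$$
Cauchy–Schwarz on the ellipsoid gives $\|p-p'\|_1\le2e^{-2d}+24^{d/2}d^{3/2}M$. Since $4e^{-2d}\le1/d$, the claim follows. ∎

### B. Proof of Theorem 6

*Part 1.* Under the null hypothesis, the held-out points are exchangeable given $\hat f$. So the test has level $\alpha$.

Choose $\gamma_0$ small enough that $dC_1^d\le Cn^{1/4}$, and put $\tau=\sqrt{6/d}$. Consider the following pairs $(\hat\rho,\rho)$:

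- each of the four training and held-out empirical distributions, together with its population distribution;
- each of the $2N_p$ permuted halves, together with the pooled held-out distribution.

Apply (P4), Markov's inequality and Lemma 2 to each pair. With probability at least $1-CN_pn^{-1/4}$, all of them satisfy $\mathcal{KP}W_d(\hat\rho,\rho)\le\tau^2$. We work on this event.

The triangle inequality gives $\sqrt{S_t}\le2\tau$ for every $t$. Let $\hat\mu,\hat\nu$ be the training distributions, and let $\hat\Phi$ be the training cost of $\hat f$. Theorems 2 and 3 give $\hat\Phi\ge\mathcal{KP}W_d(\hat\mu,\hat\nu)-24/d$. Therefore
$$
\sqrt S\ \ge\ \sqrt{\hat\Phi}-4\tau
\ \ge\ \sqrt{\mathcal{KP}W_d(\hat\mu,\hat\nu)}-6\tau
\ \ge\ \sqrt{\mathcal{KP}W_d(\mu,\nu)}-8\tau
\ \ge\ \sqrt{\mathcal{KP}W_\infty(\mu,\nu)}-9\tau .
$$
If $\mathcal{KP}W_\infty(\mu,\nu)>121\tau^2=726/d$, then $S$ exceeds every $S_t$, and the test rejects.

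*Part 2.* Work in a coordinate subspace of dimension $D_0=\lceil8\log(2n^3)\rceil$, and let $\mu$ be uniform on its unit sphere. Let $\nu$ be the empirical distribution of $n^3$ independent draws from $\mu$.

A cap $\{x:\langle x,y\rangle\ge1/2\}$ has $\mu$-measure at most $e^{-D_0/8}$. So at least half the mass of $\mu$ lies at distance at least $1$ from the support of $\nu$. Hence $W(\mu,\nu)\ge1/2$ for every realization of $\nu$.

The functions $x_le^{-|x|^2/2}$ are orthonormal in the Gaussian RKHS. Thus
$$
f(x)=D_0^{-1/2}e^{-|x|^2/2}(x_1,\dots,x_{D_0})
$$
has norm one. It scales distances on the sphere by $(eD_0)^{-1/2}$, which gives
$$
\mathcal{KP}W_\infty(\mu,\nu)\ge\frac1{2eD_0}\ge\frac{\gamma}{\log n}.
$$

A sample of size $2n$ from $\nu$ repeats an atom with probability at most $2/n$. Conditionally on no repetition, and averaged over $\nu$, it is an independent sample from $\mu$. A level-$\alpha$ test therefore has average power at most $\alpha+2/n$. For some realization of $\nu$, its power is no larger than this. ∎
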